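\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vt}{\vartheta}

\title{Consistency of maximum likelihood in misspecified hidden Markov models without Doeblin conditions or filter stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compact family of hidden Markov models is fitted by maximum likelihood to a stationary ergodic sequence whose law may lie outside the family. Douc and Moulines proved strong consistency under a two-sided local Doeblin condition, by way of exponential forgetting of the filter. We show that neither property is needed. Given weak continuity, tightness and an integrable envelope, it suffices that the hidden chain have a transition density with respect to the initial distribution. No bound on the density and no irreducibility are required. For general kernels we give a pointwise condition that is necessary and sufficient for the normalized log-likelihood to converge to the contrast, and we verify it for deterministic, singular and infinite-dimensional dynamics. A version without topology contains the theorem of Douc and Moulines, extends it to all initial distributions, and lowers its threshold $2/3$ to the optimal value $1/2$.
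\end{abstract}

\section{Introduction}

When a statistical model does not contain the law of the data, the maximum likelihood estimator (MLE) is expected to approach the parameters that are closest to that law in relative entropy. For independent observations this needs only compactness, semi-continuity and an integrable envelope \cite{Wald,Huber}. We ask how much more is needed for a hidden Markov model (HMM). In such a model an unobserved Markov chain $(X_k)$ drives the observations $(Y_k)$, which are independent given the chain, the law of $Y_k$ being determined by $X_k$.

For general state spaces the reference result is Theorem~2 of Douc and Moulines \cite{DM}. Its main assumption is that, on large subsets of the state space, the transitions out of all states are bounded above and below by multiples of one measure. This excludes reducible and periodic chains, recursions driven by discrete noise, linear models with a deterministic trend or cycle, and typical infinite-dimensional signals. The observation density must moreover be positive, and the likelihood must be small for remote states on a set of observations of probability above $2/3$.

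We prove consistency without these assumptions. Under continuity, tightness and integrability conditions, we show that the best exponential rate of the likelihood, over all initial states and all nearby parameters, is achieved by a single state at the parameter itself. It is therefore enough that no single state have a better rate than the initial distribution $\chi$. This comparison need not be uniform in the state or in the parameter. It holds automatically when the chain has a density with respect to $\chi$. For an irreducible aperiodic chain with a density, observed through a positive likelihood, it holds for every $\chi$. The same method gives a sharp form of the theorem of \cite{DM}. Two examples show that even a uniform Doeblin minorization cannot replace our hypotheses.

Section~\ref{sec:problem} describes the problem and earlier work. The results are stated in Section~\ref{sec:main}, applied in Section~\ref{sec:appl}, and proved in Section~\ref{sec:proofs}.

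\subsection*{Notation}
For a nonnegative kernel $L$, a measure $\mu$ and a function $f\ge0$, we write $\mu f=\mu(f)=\int f\,d\mu$, $Lf(x)=\int L(x,dx')f(x')$ and $\mu L(A)=\int\mu(dx)L(x,A)$. Products of kernels are compositions, and an empty product is the identity. We put $y_m^n=(y_m,\dots,y_n)$ and $\ln0=-\infty$. A family of finite measures is \emph{tight} if, for every $\eta>0$, they all give mass at most $\eta$ to the complement of one compact set. We abbreviate upper semi-continuous to u.s.c.

\section{Problem statement}\label{sec:problem}

Let $\X$ and $\Y$ be standard Borel spaces and $(\Theta,d)$ a compact metric space. The model with parameter $\theta$ has a Markov kernel $Q^\theta$ on $\X$ and an observation density $g^\theta(x,y)\in[0,\infty)$, both jointly Borel in all their arguments. Set
\[
L^\theta\langle y\rangle(x,dx')=g^\theta(x,y)Q^\theta(x,dx'),\qquad
L^\theta\langle y_m^n\rangle=L^\theta\langle y_m\rangle\cdots L^\theta\langle y_n\rangle .
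\]
The likelihood started from $x$ is $p_x^\theta(y_m^n)=L^\theta\langle y_m^n\rangle(x,\X)$. The initial distribution may depend on the parameter: for a family $\chi=(\chi^\theta)$ of probability measures, put $p^\theta_\chi=\int\chi^\theta(dx)\,p_x^\theta$.

The data $(Y_k)_{k\in\mathbb Z}$ form an arbitrary stationary ergodic sequence. We realize it on the canonical space with its completed law $\PP$, so that suprema of Borel functions over $(\theta,x)$ are random variables. An \emph{approximate MLE} is a sequence $\hat\theta_n$ such that, almost surely,
\[
\ln p_\chi^{\hat\theta_n}(Y_0^{n-1})\ge\sup_{\theta\in\Theta}\ln p_\chi^\theta(Y_0^{n-1})-o(n).
\]

Most consistency proofs follow Baum and Petrie \cite{BP}. One shows that the filter forgets its initial condition, and then approximates the log-likelihood by an ergodic sum. Under misspecification this was done by Mevel and Finesso \cite{MF} for finite $\X$ and by Douc and Moulines \cite{DM} for general $\X$. Later work treats covariate-dependent transitions \cite{PPS}, nonparametric emission laws \cite{Leh}, model selection \cite{YBS} and numerically approximated likelihoods \cite{HLY}, in each case under a minorization or stability assumption. Gerber and Whiteley \cite{GW} extend filter forgetting to weighted norms, keeping the local Doeblin sets and the threshold $2/3$. Large deviation methods give the asymptotics of integrated likelihoods when the hidden process is a Gibbs process on a mixing shift of finite type \cite{MMN} or is hypermixing \cite{SM}.

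A second approach, used by Leroux \cite{Ler} for finite $\X$, rests on the submultiplicativity of $\sup_xp^\theta_x$. It gives an upper bound on the likelihood that is locally uniform in $\theta$. The difficulty is to find a matching lower bound for $p^\theta_\chi$. In well-specified models a lower bound is needed only at the true parameter, where the Shannon--McMillan--Breiman theorem supplies it. This is how \cite{DMOvH} and \cite{MMNP} avoid filter stability. That argument is not available under misspecification.

We follow the second approach. Our lower bound comes from the times at which a subadditive cocycle is almost additive, discovered by Karlsson and Margulis \cite{KM} and refined by Gou\"ezel and Karlsson \cite{GK}. The idea of passing to a limit along these times is also theirs. At such a time $n$, a state that is nearly optimal for the horizon $n$ is nearly optimal for all shorter horizons. We show that it also sends a mass bounded away from zero to states with the same property. This is what makes plain absolute continuity sufficient. For constant observations, the combination of Feller continuity, tightness and a transition density goes back to Donsker and Varadhan \cite{DV}.

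\section{Assumptions and main results}\label{sec:main}

Write $L^\theta_{m,n}=L^\theta\langle Y_m^{n-1}\rangle$ for $m\le n$. The following envelope condition is used throughout.

\begin{itemize}
\item[(B1)] There are $q>1$ and Borel functions $V:\X\to[1,\infty)$ and $G:\Y\to[1,\infty]$ such that $\PE[\ln G(Y_0)]<\infty$ and
\[
L^\theta\langle y\rangle V^q\le G(y)V\qquad\text{for all }\theta\in\Theta,\ y\in\Y .
\]
\end{itemize}

\begin{rem}
For $V\equiv1$, (B1) reads $\PE[\ln^+\sup_{\theta,x}g^\theta(x,Y_0)]<\infty$, which is assumption (A2)(ii) of \cite{DM}. For unbounded $V$ it is a multiplicative drift condition of the kind used in \cite{Whi}. It then allows $g^\theta(\cdot,y)$ to be unbounded.
\end{rem}

Let $\mathcal M(V)$ be the set of families $\chi$ with $\sup_\theta\chi^\theta(V)<\infty$. With $\|L\|=\sup_xLV(x)/V(x)$, define
\begin{equation}\label{eq:ell}
N^{\theta,\rho}_{m,n}=\sup_{d(\vt,\theta)<\rho}\|L^\vt_{m,n}\|,\qquad
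N^\theta_{m,n}=\inf_{\rho>0}N^{\theta,\rho}_{m,n},\qquad
\ell(\theta)=\inf_{n\ge1}\frac1n\PE\bigl[\ln N^\theta_{0,n}\bigr].
\end{equation}
The contrast $\ell$ takes values in $[-\infty,\infty)$. We denote its set of maximizers by $\Theta^\star$. We also use the lower rates
\[
\Lambda^\theta(x)=\liminf_{n\to\infty}\frac1n\ln p_x^\theta(Y_0^{n-1}),\qquad
\Lambda^\theta(\chi)=\liminf_{n\to\infty}\frac1n\ln p_\chi^\theta(Y_0^{n-1}).
\]
The next two assumptions impose no mixing on the hidden chain.

\begin{itemize}
\item[(B2)] The space $\X$ is Polish, $V$ is continuous, $(\theta,x)\mapsto Q^\theta(x,\cdot)$ is weakly continuous, and $(\theta,x)\mapsto g^\theta(x,y)$ is u.s.c.\ for every $y$.
\item[(B3)] There are $r\ge1$ and a Borel set $K\subset\Y^r$ with $\PP[Y_0^{r-1}\in K]>0$ such that, for each $\mathbf y\in K$, the family $\{V(x)^{-1}L^\theta\langle\mathbf y\rangle(x,\cdot):\theta\in\Theta,\ x\in\X\}$ is tight.
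\end{itemize}

\begin{rem}\label{rem:tight}
Under (B1) and (B2), assumption (B3) holds in each of the following cases.
\begin{itemize}
\item[(a)] The sets $\{V\le M\}$ are compact, as happens when $\X$ is compact. Indeed, $L^\theta\langle y\rangle(x,\{V>M\})\le M^{-q}G(y)V(x)$.
\item[(b)] $V\equiv1$ and, for $\mathbf y$ in a set of positive probability and every $\eta>0$, $\sup_\theta p^\theta_x(\mathbf y)\le\eta$ outside some compact set $C$. Indeed, the measures with $x\notin C$ have mass at most $\eta$. Those with $x\in C$ are bounded by $\prod_iG(y_i)\,(Q^\theta)^r(x,\cdot)$, and the laws $(Q^\theta)^r(x,\cdot)$, $(\theta,x)\in\Theta\times C$, form a weakly compact set.
\end{itemize}
\end{rem}

\begin{prop}\label{prop:contrast}
Assume (B1).
\begin{itemize}
\item[(i)] The function $\ell$ is u.s.c. In particular, $\Theta^\star$ is compact and nonempty.
\item[(ii)] For every nonempty closed set $\Xi\subset\Theta$, almost surely,
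\[
\limsup_{n\to\infty}\frac1n\ln\sup_{\theta\in\Xi}\sup_{x\in\X}\frac{p_x^\theta(Y_0^{n-1})}{V(x)}\le\max_\Xi\ell .
\]
\item[(iii)] If (B2) and (B3) also hold, then for every $\theta$, almost surely, $\ell(\theta)=\max_{x\in\X}\Lambda^\theta(x)$.
\end{itemize}
\end{prop}

It remains to relate $\chi$ to the dynamics. For a given $\theta$, consider four alternative conditions.

\begin{itemize}
\item[(C1)] For some $s\ge1$, $(Q^\theta)^s(x,\cdot)\ll\chi^\theta$ for all $x$.
\item[(C2)] The function $g^\theta$ is positive. For some $s\ge1$ and some $\sigma$-finite measure $\psi$, $(Q^\theta)^s(x,\cdot)\ll\psi$ for all $x$. The chain is irreducible and aperiodic, in the sense that for every $x$ and every $A$ with $\psi(A)>0$, $(Q^\theta)^k(x,A)>0$ for all large $k$.
\item[(C3)] Almost surely, $\Lambda^\theta(x)\le\Lambda^\theta(\chi)$ for all $x$.
\item[(C4)] Almost surely, $\vt\mapsto p^\vt_\chi(Y_0^{n-1})$ is u.s.c.\ at $\theta$ for all large $n$, and there is $k\ge1$ with the following property. For every $\eta>0$ there are $M\in(0,\infty)$ and a neighborhood $U$ of $\theta$ such that
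\[
V(x)^{-1}L^\vt_{0,k}(x,A)\le M\,\chi^\vt L^\vt_{0,k}(A)+\eta
\]
for all $\vt\in U$, all $x$ and all Borel sets $A$. Here $k$, $M$ and $U$ may depend on the data.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume (B1), and let $\chi\in\mathcal M(V)$ and $\theta\in\Theta$. Suppose that either
\begin{itemize}
\item[(a)] (B2) and (B3) hold, together with one of (C1), (C2), (C3); or
\item[(b)] (C4) holds.
\end{itemize}
Then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}n^{-1}\ln p^\theta_\chi(Y_0^{n-1})=\ell(\theta),\qquad\PP\text{-a.s.}
\end{equation}
Conversely, \eqref{eq:limit} implies (C3). If (a) or (b) holds for at least one $\theta\in\Theta^\star$, then every approximate MLE satisfies
\begin{equation}\label{eq:cons}
\lim_{n\to\infty}d(\hat\theta_n,\Theta^\star)=0,\qquad\PP\text{-a.s.}
\end{equation}
\end{theorem}

\begin{rem}
Suppose that \eqref{eq:limit} holds for all $\theta$, and that the data have densities $p^\circ$ with $n^{-1}\ln p^\circ(Y_0^{n-1})\to-h\in\R$. Then $-h-\ell(\theta)$ is the almost sure relative entropy rate $\lim n^{-1}\ln(p^\circ/p^\theta_\chi)$, and $\Theta^\star$ is its set of minimizers. Unlike \cite{DM}, we do not assert that the predictive densities converge. Under (B1)--(B3), condition (C3) is necessary and sufficient for \eqref{eq:limit}; we do not claim that it is necessary for \eqref{eq:cons} alone. Statement \eqref{eq:cons} is empty if $\ell\equiv-\infty$.
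\end{rem}

We now recover the theorem of \cite{DM}. Given $r\ge1$ and a Borel set $K\subset\Y^r$, consider the following condition.

\begin{itemize}
\item[(LD)] For every $\eta>0$ there is a Borel set $C$ such that, for each $\mathbf y\in K$, there are $\kappa<\infty$ and probability measures $\lambda^\theta$ on $C$ satisfying, for all $\theta$, all $x\in C$ and all Borel sets $A$,
\begin{gather*}
\sup_{x'\notin C}p^\theta_{x'}(\mathbf y)\le\eta\sup_{x'\in\X}p^\theta_{x'}(\mathbf y),\\
\kappa^{-1}L^\theta\langle\mathbf y\rangle(x,C)\,\lambda^\theta(A)\le L^\theta\langle\mathbf y\rangle(x,A\cap C)\le\kappa\,L^\theta\langle\mathbf y\rangle(x,C)\,\lambda^\theta(A).
\end{gather*}
\end{itemize}
Assumption (A1)(ii) of \cite{DM} implies (LD), with $\kappa=\epsilon^+_C(\mathbf y)/\epsilon_C^-(\mathbf y)$ in the notation of that paper.

\begin{cor}\label{cor:DM}
Assume (B1) with $V\equiv1$, and (LD) for a set $K$ with $\PP[Y_0^{r-1}\in K]>1/2$, or more generally with
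\begin{equation}\label{eq:two}
\PP\bigl[Y_0^{r-1}\in K,\ Y_r^{2r-1}\in K\bigr]>0 .
\end{equation}
Let $\chi$ be a probability measure such that, almost surely, $\theta\mapsto p_\chi^\theta(Y_0^{n-1})$ is continuous and positive for all large $n$. Then \eqref{eq:limit} holds for every $\theta$, and \eqref{eq:cons} holds.
\end{cor}

\begin{rem}
In \cite{DM}, $g^\theta$ is positive and, for each $x$, the map $\theta\mapsto p_x^\theta(Y_0^{n-1})$ is almost surely continuous for all $n$ beyond a fixed rank. By Fubini's theorem and dominated convergence, every $\chi$ then qualifies in Corollary~\ref{cor:DM}. The contrast of \cite{DM} equals $\ell$, since both are limits of the same sequence. The corollary therefore contains \cite[Theorem~2]{DM}. It also removes the lower integrability assumption (A1)(iii), the uniformity of $\kappa$ over $K$, and the restriction on $\chi$. Example~\ref{ex:half} shows that $1/2$ cannot be improved.
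\end{rem}

\section{Applications}\label{sec:appl}

In Sections~\ref{sec:lin}--\ref{sec:sing} we check alternative (a) of Theorem~\ref{thm:main} at every $\theta$. Both \eqref{eq:limit} and \eqref{eq:cons} then follow.

\subsection{Gaussian linear state space models}\label{sec:lin}

Let $\X=\R^{d}$ and
\[
X_{k+1}=A_\theta X_k+R_\theta U_k,\qquad Y_k=B_\theta X_k+S_\theta W_k,
\]
with independent standard Gaussian noises. Assume that the matrices are continuous in $\theta$, that $S_\theta$ is invertible, and that $(A_\theta,B_\theta)$ is observable. In place of the controllability required in \cite{DM}, assume:
\begin{itemize}
\item[(L)] For each $\theta$ there is a matrix $J$ such that $A_\theta+R_\theta J$ has spectral radius at most one.
\end{itemize}
Controllable pairs satisfy (L), by pole placement. So do trend, seasonal and cycle models in which some or all state variances vanish, with $J=0$. Let $\chi$ have a positive continuous Lebesgue density.

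Assumptions (B1) and (B2) hold with $V\equiv1$. Given $X_0=x$, the model writes the first $n$ observations as $\mathcal O_nx+\mathcal H_nZ$, where $Z$ collects the noises and $\mathcal H_n$ is onto. Hence $p^\theta_x(\mathbf y)$ is proportional to $\exp(-|\mathbf y-\mathcal O_nx|_n^2/2)$, with the Euclidean norm
\[
|u|_n^2=u^\top(\mathcal H_n\mathcal H_n^\top)^{-1}u=\min\{|z|^2:\mathcal H_nz=u\}.
\]
The matrix $\mathcal O_d$ is injective and $\Theta$ is compact, so Remark~\ref{rem:tight}(b) gives (B3).

To check (C3), fix $\theta$ and put $v_k=(A+RJ)^kv$. Starting from $v$, the noise values $U_k=Jv_k$ and $W_k=-S^{-1}Bv_k$ produce zero output. By (L), $|v_k|\le c'(1+k)^{d-1}|v|$, and so $|\mathcal O_nv|_n^2\le cn^{2d}|v|^2$. For $|v|\le n^{-d}$, the parallelogram identity gives
\[
\tfrac12\bigl(p^\theta_{x+v}+p^\theta_{x-v}\bigr)\ge\bigl(p^\theta_{x+v}\,p^\theta_{x-v}\bigr)^{1/2}=p^\theta_x\,e^{-|\mathcal O_nv|_n^2/2}\ge e^{-c/2}p_x^\theta
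\]
on $\Y^n$. Integrating over $v$, we get $p^\theta_\chi\ge c_xn^{-d^2}p^\theta_x$ on $\Y^n$, with $c_x>0$. This proves (C3).

The contrast is finite if $\PE|Y_0|^2<\infty$. Indeed, $|u|_n\le\|S^{-1}\|\,|u|$. Moreover $\ln\det(\mathcal H_n\mathcal H_n^\top)=O(n)$, because the one-step prediction covariances are bounded, by the Cayley--Hamilton theorem.

\subsection{Nonlinear state space models with a density}

Let $\X=\R^d$ and $X_{k+1}=T_\theta(X_k)+\Sigma_\theta(X_k)\zeta_k$. Assume that $T$ and $\Sigma$ are continuous in $(\theta,x)$, that $\Sigma$ is invertible, and that the i.i.d.\ variables $\zeta_k$ have a Lebesgue density. Let $g^\theta(x,y)$ be u.s.c.\ in $(\theta,x)$, with
\[
\PE\Bigl[\ln^+\sup_{\theta,x}g^\theta(x,Y_0)\Bigr]<\infty,\qquad
\PP\Bigl[\lim_{|x|\to\infty}\sup_\theta g^\theta(x,Y_0)=0\Bigr]>0 .
\]
Then (B1)--(B3) hold with $V\equiv1$, by Remark~\ref{rem:tight}(b). Condition (C1) holds for every $\chi$ with a positive density. The noise density may be unbounded or compactly supported, $g^\theta$ may vanish, and the chain may be reducible or periodic. By contrast, \cite[Section~4.3]{DM} requires a bounded, continuous and positive transition density.

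To illustrate the role of $V$, take the stochastic volatility model
\[
X_{k+1}=\phi X_k+\sigma\zeta_k,\qquad Y_k=\beta e^{X_k/2}W_k,
\]
with standard Gaussian noises and $\Theta$ a compact subset of $\{|\phi|<1,\ \sigma>0,\ \beta>0\}$. Here $\sup_xg^\theta(x,0)=\infty$, so \cite{DM} does not apply to data in which zero returns have positive probability. Let $\bar\phi=\max_\Theta|\phi|$, and choose $q>1$ and $a>0$ with $a(1-q\bar\phi)\ge1/2$. Since $g^\theta(x,y)\le ce^{|x|/2}$, (B1) holds with $V(x)=e^{a|x|}$ and constant $G$. Assumptions (B2) and (C2) are clear, and Remark~\ref{rem:tight}(a) gives (B3). The theorem thus applies to all stationary ergodic data and all $\chi\in\mathcal M(V)$, including the family of stationary laws.

The contrast is finite as soon as $\PE[(\ln^+|Y_0|)^2]<\infty$. To see this, put $t_k=2\ln^+|Y_k|$ and restrict the likelihood to the paths with $X_k\in[t_k,t_k+1]$. Each step then contributes a factor of at least $\exp\{-c(1+t_k^2+t_{k+1}^2)\}$.

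\subsection{Singular and infinite-dimensional models}\label{sec:sing}

Let $\X$ be a separable Hilbert space, and let $\Pi$ be the orthogonal projection on a finite-dimensional subspace $E$, possibly $\{0\}$. Consider
\[
X_{k+1}=T_\theta(X_k)+\xi_k+\zeta_k,\qquad Y_k=b_\theta(X_k)+S_\theta W_k .
\]
All the noises are independent, $\xi_k$ has law $\nu_\theta$, and $\zeta_k$ and $W_k$ are standard Gaussian on $E$ and on $\Y=\R^{d_y}$ respectively. Assume the following.
\begin{itemize}
\item[(S1)] The maps $T$ and $b$ are continuous in $(\theta,x)$ and Lipschitz in $x$. The matrix $S_\theta$ is invertible and continuous in $\theta$. The law $\nu_\theta$ is weakly continuous in $\theta$, and $\sup_\theta\int e^{t|u|}\nu_\theta(du)<\infty$ for some $t>0$.
\item[(S2)] For some $\alpha\in(0,1)$ and $c<\infty$, $|T_\theta(x)|\le\alpha|x|+c$ for all $(\theta,x)$. The set $\{T_\theta(x):\theta\in\Theta,\ |x|\le R\}$ is relatively compact for every $R$.
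\item[(S3)] For each $\theta$, the map $(I-\Pi)T_\theta$ has Lipschitz constant less than one.
\end{itemize}
Put $V(x)=e^{\alpha t|x|}$ and $q=1/\alpha$. Since $g$ is bounded, (B1) holds with constant $G$, and (B2) is clear. In (B3) with $r=1$, the measures with $|x|>R$ have mass $O(e^{-\alpha tR})$, and the others form a tight family by (S1) and (S2).

We check (C3) for every $\chi\in\mathcal M(V)$. We use an asymptotic coupling, as in \cite{Hai} and, for filtering, \cite{TvH}, to derive a Harnack inequality of the type introduced in \cite{Wang}. Fix $\theta$, $\epsilon>0$ and $y_0^{n-1}$. Below, $\mathbf E$ integrates over the model noises, and $c_\epsilon$ denotes constants depending only on $\theta$ and $\epsilon$. Start $X$ at $x$, and define $X'_0=x'$ and
\[
X'_{k+1}=T(X'_k)+\xi_k+\zeta_k+v_k,\qquad v_k=\Pi\bigl(T(X_k)-T(X_k')\bigr).
\]
Then $X_{k+1}-X'_{k+1}=(I-\Pi)(T(X_k)-T(X_k'))$. By (S3), $\sum_k|X_k-X_k'|^2$ and $\sum_k|v_k|^2$ are at most a deterministic multiple of $|x-x'|^2$. Set
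\[
D=\exp\Bigl(-\sum_{k<n}\langle v_k,\zeta_k\rangle-\frac12\sum_{k<n}|v_k|^2\Bigr),\quad
\Phi=\prod_{k<n}g(X_k,y_k),\quad \Phi'=\prod_{k<n}g(X'_k,y_k).
\]
The sequence $(v_k)$ is predictable. The Gaussian change of measure therefore gives $\mathbf E[D\Phi']=p_{x'}(y_0^{n-1})$ and $\mathbf E[D^{-1/\epsilon}]\le e^{c_\epsilon|x-x'|^2}$.

Let $\bar g=\sup g$. From $|u+u'|^2\le(1+\epsilon)|u|^2+(1+1/\epsilon)|u'|^2$ and the Lipschitz property of $b$, we get $\Phi^{1+\epsilon}\le\bar g^{\,\epsilon n}e^{c_\epsilon|x-x'|^2}\Phi'$. By H\"older's inequality,
\[
p_x(y_0^{n-1})^{1+\epsilon}\le\mathbf E[D\Phi^{1+\epsilon}]\;\mathbf E[D^{-1/\epsilon}]^\epsilon\le\bar g^{\,\epsilon n}e^{c_\epsilon|x-x'|^2}p_{x'}(y_0^{n-1}).
\]
Divide by the exponential factor and integrate over $x'$ with respect to $\chi^\theta$. This yields $(1+\epsilon)\Lambda^\theta(x)\le\epsilon\ln\bar g+\Lambda^\theta(\chi)$, and (C3) follows as $\epsilon\downarrow0$. If $\PE|Y_0|^2<\infty$, the contrast is finite, by Jensen's inequality and $\sup_k\mathbf E|X_k|^2<\infty$.

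A simple case is $X_{k+1}=\phi X_k+\xi_k$ on $\R$, with $|\phi|\le\alpha$. The innovation law may itself be a parameter, ranging over the weakly compact set $\{\nu:\int e^{t|u|}\nu(du)\le c\}$. We thus obtain consistency of a nonparametric MLE. For $\xi_k=\pm1$ and $\phi\ne0$, this chain is not irreducible with respect to any measure.

\subsection{Two counterexamples}

In both examples $g^\theta$ is positive, $\Y$ is finite, and all the measures $Q^\theta(x,\cdot)$ dominate one nonzero measure.

\begin{exa}[The threshold $1/2$ is optimal, and (B3) cannot be dropped]\label{ex:half}
Let $\X=\{0,1,2,\dots\}$, $\Y=\{0,1,2\}$ and $\Theta=\{0,1\}$. The data alternate between $0$ and $1$, with a uniformly distributed phase. Put $H(x)=64^x$, and choose a probability measure $\nu$ of full support with $\nu(\{0\})\ge1/2$ and $\nu(H)\le3$. Let
\[
Q^0(x,\cdot)=\nu,\qquad Q^1(x,\cdot)=\tfrac12\delta_{(x-1)^+}+\tfrac12\nu ,
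\]
where the superscript is the parameter. Put $\gamma(x,y)=1/x$ if $x$ is odd and $y=0$, and $\gamma(x,y)=1$ otherwise. For $y\in\{0,1\}$, set
\[
g^0(x,y)=\frac{\gamma(x,y)}{24},\qquad g^1(0,y)=\frac1{192},\qquad g^1(x,y)=\frac{\gamma(x,y)}3\quad(x\ge1).
\]
The remaining mass is put on $y=2$.

Take $r=1$ and $K=\{0\}$. Given $\eta$, let $C$ consist of the even integers and the integers up to some $N\ge1/\eta$. If $x$ and $(x-1)^+$ both lie in $C$, then $(x-1)^+\le N$. Hence $\frac12\nu(A\cap C)\le Q^\theta(x,A\cap C)\le c_N\nu(A\cap C)$ for $x\in C$, and (LD) holds. In fact all the assumptions of \cite{DM} hold, with their set $\mathsf D$ equal to $\{0\}$ and with every initial distribution, except that $\PP[Y_0\in K]=1/2$. Conditions (B1), (B2) and (C2) also hold, with $V\equiv1$.

Let $m_j=4^{j^2}$ for $j\ge1$. Let $\chi$ give mass $2^{-m_j}$ to each of $m_j$ and $m_j+1$, and the rest to $0$. Then
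\[
\chi(\{0\})\,48^{-n}\le p^0_\chi(Y_0^{n-1})\le24^{-n}.
\]
For $n=m_j$, start from the point of $\{n,n+1\}$ that has the parity of $Y_0$, and count down. Along this path $\gamma=1$, so $p^1_\chi(Y_0^{n-1})\ge2^{-n}6^{-n}=12^{-n}$.

On the other hand, $L^1\langle y\rangle H\le H/96$ for $y\in\{0,1\}$, so $p^1_x(Y_0^{n-1})\le64^x96^{-n}$. For $n=jm_j$ this gives
\[
p^1_\chi(Y_0^{n-1})\le64^{m_j+1}96^{-n}+4\cdot2^{-m_{j+1}}=96^{-n+o(n)} .
\]
Thus $n^{-1}\ln p^1_\chi(Y_0^{n-1})$ has no limit, and the MLE takes each of the values $0$ and $1$ infinitely often. With the initial distribution $\delta_0$, the parameter $0$ has a strictly larger rate than the parameter $1$. So the conclusion of Corollary~\ref{cor:DM} fails for every choice of contrast.
\end{exa}

\begin{exa}[Assumptions (B1)--(B3) alone do not suffice]
The mechanism is overfitting by dynamics of positive entropy; compare \cite{MN}. Let $\X$ consist of the binary sequences $x=(x_1,x_2,\dots)$ and an isolated point $o$, with $o_1=0$. The parameter is $\theta=(w,t)$, where $w$ is a binary sequence and $t\in[1/2,3/4]$. With probability $1/9$ the chain jumps to the zero sequence. Otherwise it moves from $o$ to $w$, and from $x\ne o$ to $(x_2,x_3,\dots)$. For $y\in\{0,1\}$, let $g^\theta(x,y)=t$ if $y=x_1$, and $1-t$ otherwise. Since $\X$ is compact, (B1)--(B3) hold. Take $\chi=\delta_o$, and let the data be fair coin tosses, so that the model is well specified at $t=1/2$.

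For fixed $\theta$, the likelihood of $Y_0^{n-1}$ is a convex combination of products along at most $n$ deterministic paths. Hoeffding's inequality and the Borel--Cantelli lemma give $n^{-1}\ln p^\theta_\chi\to\frac12\ln\{t(1-t)\}$, which is maximal only at $t=1/2$. However, $w=(Y_1,Y_2,\dots)$ and $t=3/4$ give a likelihood of at least $\frac14(2/3)^{n-1}$, whereas $p_\chi^{(w,t)}\le t^n$ always. Every approximate MLE therefore satisfies $\liminf\hat t_n\ge2/3$.
\end{exa}

\section{Proofs of Proposition \ref{prop:contrast}, Theorem \ref{thm:main} and Corollary \ref{cor:DM}}\label{sec:proofs}

Put $\Gamma_n=\prod_{i=0}^{n-1}G(Y_i)$. Almost surely, all the $\Gamma_n$ are finite and $n^{-1}\ln G(Y_n)\to0$. By (B1), for $0\le m<n$,
\begin{equation}\label{eq:basic}
L^\theta_{m,n}V\le L^\theta_{m,n}V^q\le G(Y_{n-1})\,L^\theta_{m,n-1}V\le\Gamma_nV .
\end{equation}

\subsection{The uniform upper bound}

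\begin{proof}[Proof of Proposition~\ref{prop:contrast}(i) and (ii)]
The norm $\|\cdot\|$ is submultiplicative. Hence $\ln N^{\theta,\rho}_{m,n}$ and $\ln N^\theta_{m,n}$ are stationary subadditive arrays, and their positive parts are integrable by \eqref{eq:basic}. Kingman's theorem \cite{Kin}, in the form that allows the value $-\infty$, gives almost surely
\begin{equation}\label{eq:kingman}
\frac1n\ln N^{\theta,\rho}_{0,n}\to\ell_\rho(\theta):=\inf_{m\ge1}\frac1m\PE\bigl[\ln N^{\theta,\rho}_{0,m}\bigr],\qquad
\frac1n\ln N^\theta_{k,n}\to\ell(\theta)\quad\text{for all }k\ge0 .
\end{equation}
By monotone convergence and an exchange of infima, $\ell_\rho(\theta)\downarrow\ell(\theta)$ as $\rho\downarrow0$. If $d(\vt,\theta)<\rho$, then $N^\vt_{0,n}\le N^{\theta,\rho}_{0,n}$, so $\ell(\vt)\le\ell_\rho(\theta)$. This proves (i).

For (ii), take a rational $t>\max_\Xi\ell$. Cover $\Xi$ by finitely many open balls whose centers $\theta_i$ and radii $\rho_i$ satisfy $\ell_{\rho_i}(\theta_i)<t$. For $\theta\in\Xi$ we have $p_x^\theta(Y_0^{n-1})/V(x)\le\max_iN_{0,n}^{\theta_i,\rho_i}$. Apply \eqref{eq:kingman} and let $t$ decrease to $\max_\Xi\ell$.
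\end{proof}

\subsection{States that are nearly optimal at all horizons}

We use the following part of \cite[Theorem~1.1]{GK}.

\begin{theorem}[Gou\"ezel and Karlsson]\label{thm:GK}
Let $\tau$ be an ergodic measure-preserving map of a probability space. Let $a(n,\omega)$ be real valued and measurable, with $a(0,\cdot)=0$, $a(1,\cdot)$ integrable and $a(n+m,\omega)\le a(n,\omega)+a(m,\tau^n\omega)$. Suppose that $A=\inf_nn^{-1}\PE[a(n,\cdot)]$ is finite. Then, for almost every $\omega$, there are an infinite set $I$ of positive integers and a sequence $\epsilon_m\to0$ such that
\[
a(n,\omega)-a(n-m,\tau^m\omega)\ge m(A-\epsilon_m)\qquad\text{for all }n\in I\text{ and }1\le m\le n .
\]
\end{theorem}

The next lemma is the main step. It uses no topology on $\X$ and no continuity in the parameter.

\begin{lem}\label{lem:key}
Assume (B1) and $\ell(\theta)>-\infty$. Almost surely, for every $k\ge1$ there exist $\delta>0$, positive numbers $(b_m)_{m>k}$ with $m^{-1}\ln b_m\to\ell(\theta)$, and points $(\vt_j,x_j)_{j>k}$ with $\vt_j\to\theta$, such that
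\begin{equation}\label{eq:key}
L^{\vt_j}_{0,k}\bigl(x_j,F_j^{\vt_j}\bigr)\ge\delta V(x_j)\qquad\text{for all }j>k,
\end{equation}
where
\[
F_j^\vt=\bigl\{z\in\X:\ p_z^\vt(Y_k^{m-1})\ge b_m\ \text{ for all }k<m\le j\bigr\}.
\]
\end{lem}

\begin{proof}
Write $N_{m,n}=N^\theta_{m,n}$. Since $\ell(\theta)>-\infty$, the variables $\ln N_{m,n}$ are integrable. Theorem~\ref{thm:GK} gives, almost surely, an infinite set $I$ and numbers $c_m>0$ with $m^{-1}\ln c_m\to\ell(\theta)$ such that
\begin{equation}\label{eq:good}
N_{m,n}\le N_{0,n}/c_m\qquad(n\in I,\ 1\le m\le n).
\end{equation}
Fix $k$. Choose $M\ge1$ with $\Gamma_kM^{1-q}\le c_k/16$, and set
\[
\gamma=\frac1{16\Gamma_k},\qquad\delta=\frac{c_k}{8M},\qquad
b_m=\biggl(\frac{(\gamma c_m)^q}{2M\,G(Y_{m-1})\,N_{k,m-1}}\biggr)^{1/(q-1)} .
\]
By \eqref{eq:kingman}, $m^{-1}\ln b_m\to\{q\ell(\theta)-\ell(\theta)\}/(q-1)=\ell(\theta)$.

\emph{Choice of the points.} Given $j>k$, take $n\in I$ with $n\ge j$. Take $\rho<1/j$ so small that $N^{\theta,\rho}_{l,m}\le2N_{l,m}$ for all $0\le l\le m\le n$. Since $N_{0,n}^{\theta,\rho}\ge N_{0,n}$, there are $\vt=\vt_j$ with $d(\vt,\theta)<\rho$ and $x=x_j$ such that $L^\vt_{0,n}V(x)\ge\frac12N_{0,n}V(x)$. Define
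\[
\mu=\frac{L^\vt_{0,k}(x,\cdot)}{V(x)},\qquad u_m=L^\vt_{k,m}V,\qquad w=\min_{k\le m\le n}\frac{u_m}{c_m}.
\]
Then $\mu(u_n)\ge N_{0,n}/2$. Also $\mu(\X)\le\mu(V^q)\le\Gamma_k$, by \eqref{eq:basic}.

\emph{A set of mass at least $\delta$.} For $k\le m\le n$, \eqref{eq:good} yields
\[
u_n\le\|L^\vt_{m,n}\|\,u_m\le2N_{0,n}\,u_m/c_m .
\]
Thus $u_n\le2N_{0,n}w$, and so $\mu(w)\ge1/4$. Moreover $w\le u_k/c_k=V/c_k$. With $D=\{w\ge\gamma,\ V\le M\}$, we obtain
\[
\frac14\le\mu(w)\le\gamma\mu(\X)+\frac{\mu(V\one_{\{V>M\}})}{c_k}+\frac{M\mu(D)}{c_k}\le\frac1{16}+\frac1{16}+\frac{M\mu(D)}{c_k}.
\]
Hence $\mu(D)\ge\delta$.

\emph{Removing the weight.} Let $z\in D$ and $k<m\le n$. By H\"older's inequality and \eqref{eq:basic},
\[
(\gamma c_m)^q\le u_m(z)^q\le p_z^\vt(Y_k^{m-1})^{q-1}\,L^\vt_{k,m}V^q(z)\le p_z^\vt(Y_k^{m-1})^{q-1}\,G(Y_{m-1})\,u_{m-1}(z).
\]
Since $u_{m-1}(z)\le2N_{k,m-1}M$, this gives $p_z^\vt(Y_k^{m-1})\ge b_m$. So $D\subset F_j^\vt$, which proves \eqref{eq:key}.
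\end{proof}

\subsection{Passage to the limit}

Let $\mathcal U$ be the class of u.s.c.\ functions $f:\Theta\times\X\to[0,\infty)$ such that $f(\theta,x)\le cV(x)$ for some constant $c$. Write $f^\theta=f(\theta,\cdot)$.

\begin{lem}\label{lem:usc}
Assume (B1) and (B2), and let $f\in\mathcal U$.
\begin{itemize}
\item[(i)] If $\vt_j\to\theta$, if the finite measures $\mu_j$ converge weakly to $\mu$, and if $\sup_j\mu_j(V^q)<\infty$, then $\limsup_j\mu_j(f^{\vt_j})\le\mu(f^\theta)$.
\item[(ii)] If $G(y)<\infty$, then $(\theta,x)\mapsto L^\theta\langle y\rangle f^\theta(x)$ belongs to $\mathcal U$.
\end{itemize}
\end{lem}

\begin{proof}
The measures $\delta_{\vt_j}\otimes\mu_j$ converge weakly to $\delta_\theta\otimes\mu$, so the portmanteau theorem gives (i) for $f\wedge M$. Since $f-f\wedge M\le c^qM^{1-q}V^q$, letting $M\to\infty$ proves (i).

The function in (ii) is at most $cG(y)V$. Let $(\vt_j,x_j)\to(\theta,x)$. Every subsequence has a further subsequence along which $g^{\vt_j}(x_j,y)$ converges to some $\gamma\le g^\theta(x,y)$. Along it, $\mu_j=L^{\vt_j}\langle y\rangle(x_j,\cdot)$ converges weakly to $\gamma Q^\theta(x,\cdot)$, and $\mu_j(V^q)\le G(y)V(x_j)$ is bounded. By (i), $\limsup\mu_j(f^{\vt_j})\le\gamma Q^\theta f^\theta(x)\le L^\theta\langle y\rangle f^\theta(x)$.
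\end{proof}

For fixed $\theta$, define the set of optimal states at time $k$ by
\[
\mathcal S_k=\Bigl\{z\in\X:\ \liminf_{n\to\infty}n^{-1}\ln p_z^\theta(Y_k^{k+n-1})\ge\ell(\theta)\Bigr\}.
\]
These random sets are jointly Borel in the state and the data, and they form a stationary sequence.

\begin{prop}\label{prop:optimal}
Assume (B1)--(B3) and $\ell(\theta)>-\infty$. For every integer $s\ge0$, almost surely, there is $x\in\X$ with $(Q^\theta)^s(x,\mathcal S_0)>0$.
\end{prop}

\begin{proof}
By ergodicity there is, almost surely, an $l\ge r$ with $Y_{l-r}^{l-1}\in K$. If $L^\vt_{l-r,l}\one_{C^c}\le\eta V$, then $L^\vt_{0,l}\one_{C^c}\le\eta\Gamma_lV$. By (B3), the family $\{V(x)^{-1}L^\vt_{0,l}(x,\cdot):\vt\in\Theta,\ x\in\X\}$ is therefore tight.

Fix $k\ge l+s$ and apply Lemma~\ref{lem:key}. The measures $\mu_j=V(x_j)^{-1}L^{\vt_j}_{0,l}(x_j,\cdot)$ are tight and satisfy $\mu_j(V^q)\le\Gamma_l$. By Prokhorov's theorem they converge weakly, along a subsequence, to a measure $\mu$. Since $V$ is continuous, $\mu(V)\le\Gamma_l$. In particular, $\mu L^\theta_{l,k}$ is a finite measure.

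Lemma~\ref{lem:usc}(ii), applied repeatedly to the function $1$, shows that $(\vt,z)\mapsto p^\vt_z(Y_k^{m-1})$ is u.s.c. For each $i>k$, the set $\{(\vt,z):z\in F_i^\vt\}$ is thus closed, and its indicator belongs to $\mathcal U$. By the same lemma, $f_i(\vt,x)=L^\vt_{l,k}(x,F_i^\vt)$ belongs to $\mathcal U$.

For $j\ge i$ we have $F_j^\vt\subset F_i^\vt$, so \eqref{eq:key} gives $\mu_j(f_i^{\vt_j})\ge\delta$. Lemma~\ref{lem:usc}(i) now yields
\[
\mu L^\theta_{l,k}(F_i^\theta)\ge\delta\qquad\text{for all }i>k .
\]
The sets $F_i^\theta$ decrease to a subset of $\mathcal S_k$, so $\mu L^\theta_{l,k-s}L^\theta_{k-s,k}(\mathcal S_k)\ge\delta$. Since $L^\theta_{k-s,k}(x,\cdot)\ll(Q^\theta)^s(x,\cdot)$, the event
\[
\mathcal A_k=\Bigl\{\sup_x\,(Q^\theta)^s(x,\mathcal S_k)>0\Bigr\}
\]
occurs. We have shown that, almost surely, $\mathcal A_k$ occurs for all large $k$. By stationarity, $\PP[\mathcal A_k]$ does not depend on $k$. Hence $\PP[\mathcal A_0]=1$.
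\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contrast}(iii)]
Part (ii) with $\Xi=\{\theta\}$ gives, almost surely,
\begin{equation}\label{eq:allx}
\Lambda^\theta(x)\le\ell(\theta)\qquad\text{for all }x .
\end{equation}
This settles the case $\ell(\theta)=-\infty$. Otherwise, Proposition~\ref{prop:optimal} with $s=0$ shows that $\mathcal S_0$ is almost surely nonempty.
\end{proof}

\subsection{Convergence of the likelihood and consistency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
That \eqref{eq:limit} implies (C3) follows from \eqref{eq:allx}, which uses only (B1). Proposition~\ref{prop:contrast}(ii) also gives $\limsup n^{-1}\ln p^\theta_\chi(Y_0^{n-1})\le\ell(\theta)$. To prove \eqref{eq:limit}, we may thus assume $\ell(\theta)>-\infty$, and we must show that $\Lambda^\theta(\chi)\ge\ell(\theta)$.

This inequality holds whenever
\begin{equation}\label{eq:hit}
\chi^\theta L^\theta_{0,k}(\mathcal S_k)>0\qquad\text{for some }k\ge0 .
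\end{equation}
Indeed, for every $t<\ell(\theta)$, Fatou's lemma then gives
\[
e^{-tn}p^\theta_\chi(Y_0^{n-1})=\int\chi^\theta L^\theta_{0,k}(dz)\,e^{-tn}p_z^\theta(Y_k^{n-1})\longrightarrow\infty .
\]

\emph{Under (C1).} Proposition~\ref{prop:optimal} gives $\chi^\theta(\mathcal S_0)>0$ almost surely. This is \eqref{eq:hit} with $k=0$.

\emph{Under (C2).} Write $Q=Q^\theta$. Since $Q^k(x,\cdot)\ll\psi$ for all $k\ge s$, the irreducibility measure $\psi$ is maximal. By the existence theorem for small sets \cite[Theorem~5.2.2]{MT}, there are a set $C$ with $\psi(C)>0$, an integer $m\ge1$ and a nonzero measure $\nu$ such that $Q^m(x,\cdot)\ge\nu$ for $x\in C$.

Proposition~\ref{prop:optimal} gives $\psi(\mathcal S_0)>0$ almost surely, so $\sum_i\nu Q^i(\mathcal S_0)>0$ by irreducibility. Choose $i$ with $\PP[\nu Q^i(\mathcal S_0)>0]>0$. By the ergodic theorem, almost surely $\nu Q^i(\mathcal S_k)>0$ for infinitely many $k$.

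By (C2), the sets $\{x:Q^k(x,C)>0\text{ for all }k\ge k_0\}$ increase to $\X$ as $k_0\to\infty$. Hence $\chi^\theta Q^k(C)>0$ for all large $k$. It follows that, for some $k$,
\[
\chi^\theta Q^k(\mathcal S_k)\ge\chi^\theta Q^{k-m-i}(C)\;\nu Q^i(\mathcal S_k)>0 .
\]
Since $g^\theta>0$, the measures $\chi^\theta Q^k$ and $\chi^\theta L^\theta_{0,k}$ are equivalent, and \eqref{eq:hit} holds.

\emph{Under (C3).} By Proposition~\ref{prop:contrast}(iii), $\Lambda^\theta(\chi)\ge\max_x\Lambda^\theta(x)=\ell(\theta)$.

\emph{Under (C4).} Apply Lemma~\ref{lem:key} with the integer $k$ of (C4), and then apply (C4) with $\eta=\delta/2$. For large $j$ we have $\vt_j\in U$, so \eqref{eq:key} gives $\chi^{\vt_j}L^{\vt_j}_{0,k}(F_j^{\vt_j})\ge\delta/(2M)$. By the definition of $F_j^\vt$,
\[
p_\chi^{\vt_j}(Y_0^{m-1})\ge\frac{\delta\,b_m}{2M}\qquad(k<m\le j).
\]
Fix a large $m$ and let $j\to\infty$. By upper semi-continuity, the same bound holds at $\theta$. Since $m^{-1}\ln b_m\to\ell(\theta)$, we get $\Lambda^\theta(\chi)\ge\ell(\theta)$.

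\emph{Consistency.} Let $\ell^\star=\max_\Theta\ell$. If $\ell^\star=-\infty$, then $\Theta^\star=\Theta$ and there is nothing to prove. Otherwise, \eqref{eq:limit} at one point of $\Theta^\star$ gives
\[
\liminf_{n\to\infty}n^{-1}\ln p_\chi^{\hat\theta_n}(Y_0^{n-1})\ge\ell^\star .
\]
For $i\ge1$, let $\Xi_i=\{\theta:d(\theta,\Theta^\star)\ge1/i\}$. If this closed set is nonempty, Proposition~\ref{prop:contrast} and $\chi\in\mathcal M(V)$ give
\[
\limsup_{n\to\infty}\sup_{\theta\in\Xi_i}n^{-1}\ln p_\chi^\theta(Y_0^{n-1})\le\max_{\Xi_i}\ell<\ell^\star .
\]
Almost surely, $\hat\theta_n$ therefore visits each $\Xi_i$ only finitely often. This is \eqref{eq:cons}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DM}]
By stationarity, $\PP[Y_0^{r-1}\in K]>1/2$ implies \eqref{eq:two}. We check (C4) with $U=\Theta$.

By \eqref{eq:two} and ergodicity, almost surely there are infinitely many $j$ such that $Y_j^{j+r-1}$ and $Y_{j+r}^{j+2r-1}$ both lie in $K$. Choose such a $j$, put $k=j+2r$, and take $j$ large enough that $\underline p=\min_\vt p^\vt_\chi(Y_0^{k-1})>0$.

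Let $0<\eta\le\underline p/(4\Gamma_k)$. Take the set $C$ given by (LD), and the constant $\kappa$ and measures $\lambda^\vt$ attached to $Y_j^{j+r-1}$. Let $\mathbf I_C$ denote multiplication by $\one_C$. Fix $\vt$ and set
\[
\tilde L=L^\vt_{0,j}\,\mathbf I_C\,L^\vt_{j,j+r}\,\mathbf I_C\,L^\vt_{j+r,k}.
\]
By the first inequality in (LD), the paths outside $C$ at time $j$ have total weight at most $\eta\Gamma_k$. The same holds at time $j+r$. Thus
\[
0\le L^\vt_{0,k}(x,A)-\tilde L(x,A)\le2\eta\Gamma_k ,
\]
and in particular $\chi\tilde L(\X)\ge\underline p/2$.

Put $\alpha=L^\vt_{0,j}\mathbf I_CL^\vt_{j,j+r}\one_C$ and $\beta=\lambda^\vt L^\vt_{j+r,k}$. The second part of (LD) gives
\[
\kappa^{-1}\alpha(x)\beta(A)\le\tilde L(x,A)\le\kappa\,\alpha(x)\beta(A)\qquad\text{for all }x\in\X .
\]
It follows that $\tilde L(x,A)\,\chi\tilde L(\X)\le\kappa^4\,\tilde L(x,\X)\,\chi\tilde L(A)$. Therefore
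\[
L^\vt_{0,k}(x,A)\le\frac{2\kappa^4\Gamma_k}{\underline p}\,\chi L^\vt_{0,k}(A)+2\eta\Gamma_k
\]
for all $\vt$, $x$ and $A$. The integer $k$ does not depend on $\eta$, which is arbitrarily small. So (C4) holds at every $\theta$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
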